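Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Least Squares Q-Learning in Optimal Stopping Problems

**Abstract**

We consider the least squares Q-learning algorithm of Yu and Bertsekas for discounted optimal stopping, together with its variant that uses a finite time window. We give one short deterministic proof of convergence for both, covering all the original stepsizes and window sizes. A summation by parts yields a single inequality, from which boundedness and convergence both follow. The only probabilistic fact used is the convergence of the empirical transition frequencies.

## 1 Introduction

In an optimal stopping problem one observes a Markov chain and decides at each step whether to pay a terminal cost or to pay for another transition. When there are too many states for exact dynamic programming, the cost of continuing may be approximated by a linear combination of features. Tsitsiklis and Van Roy [TV99] showed that the resulting projected Bellman equation is the fixed point equation of a contraction, and solved it by stochastic approximation. Choi and Van Roy [CV06] proposed a version of this method with a matrix gain.

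Yu and Bertsekas [YB07] solve the same equation by repeated least squares fits along a simulated trajectory. Their basic algorithm recomputes the regression targets of all past samples at every step. A cheaper variant recomputes only the latest $m$ targets, and for $m=1$ it is the method of [CV06] with stepsize $1/(t+1)$. The main result of [YB07] is that both algorithms converge with probability 1 (Props. 1 and 3 there).

The finite window is the difficult case, because the targets then depend on the whole history of iterates, which are not known in advance to be bounded. Two proofs are given in [YB07]. One adapts the o.d.e. (ordinary differential equation) theory of Borkar and Meyn [BM00] and Borkar [Bor06]. The other estimates the progress of the algorithm over geometrically growing time intervals.

We prove both convergence results by one argument, with no additional assumptions. It rests on two choices. First, we average the noise in the normal equations themselves, over the entire trajectory, so that no time intervals or limiting dynamics are needed. Second, we measure every error against the largest distance from the solution seen so far, so that no separate stability analysis is needed. The tools are classical, and we credit them in Section 4.

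In Section 2, we set up the problem and prove the contraction property. In Section 3, we state the algorithms and prove their convergence. There we also recover the remaining result of [YB07] on the basic algorithm, its convergence rate comparison (Prop. 2 there). In Section 4, we compare our proof with earlier ones.

## 2 Optimal Stopping and the Projected Equation

Consider an irreducible Markov chain on $\{1,\dots,n\}$, with transition probabilities $p_{ij}$ and invariant distribution $\pi$. Stopping at $i$ costs $c(i)$, moving from $i$ to $j$ costs $g(i,j)$, and the discount factor is $\alpha\in(0,1)$. The optimal Q-factors for continuing form the fixed point of the mapping

$$(FQ)(i)=\sum_{j=1}^n p_{ij}\big(g(i,j)+\alpha\min\{c(j),Q(j)\}\big).$$

Let $\Phi$ be an $n\times s$ matrix of rank $s$ with rows $\phi(i)'$, where prime denotes transposition. Let $D=\operatorname{diag}(\pi)$, and let $\Pi$ be the projection on the range of $\Phi$ in the norm $\|Q\|_\pi=(Q'DQ)^{1/2}$. The aim is to find $r^*\in\Re^s$ with

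$$\Phi r^*=\Pi F(\Phi r^*). \tag{1}$$

With $B=\Phi'D\Phi$, replacing $\Phi$ by $\Phi B^{-1/2}$ and $r$ by $B^{1/2}r$ leaves $\Phi r$ unchanged. This is only a change of coordinates in Eq. (1) and in the algorithms below, so we may assume that

$$\Phi'D\Phi=I.$$

Then $\Pi=\Phi\Phi'D$, and $\|\Phi r\|_\pi$ equals the Euclidean norm $\|r\|$.

For a pair of states $y=(i,j)$, define

$$\mu(y)=\pi(i)p_{ij},\qquad f(y,r)=\phi(i)\big(g(i,j)+\alpha\min\{c(j),\phi(j)'r\}\big).$$

Each of the finitely many functions $f(y,\cdot)$ is Lipschitz continuous. Their mean

$$T(r)=\sum_y\mu(y)f(y,r)=\Phi'DF(\Phi r)$$

satisfies $\Phi T(r)=\Pi F(\Phi r)$, so Eq. (1) says that $r^*=T(r^*)$. The following fact is due to [TV99].

**Lemma 1.** *The mapping $T$ is a contraction with modulus $\alpha$. In particular, Eq. (1) has a unique solution $r^*$.*

*Proof.* Let $u=T(r)-T(\bar r)$. The function $\min\{c(j),\cdot\}$ is nonexpansive, and both marginals of $\mu$ equal $\pi$. Hence, by the Cauchy-Schwarz inequality,

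$$\|u\|^2\le\alpha\sum_{i,j}\mu(i,j)\,|\phi(i)'u|\,|\phi(j)'(r-\bar r)|\le\alpha\,\|u\|\,\|r-\bar r\|. \qquad\square$$

## 3 Least Squares Q-Learning

### 3.1 Algorithms

Let $(x_0,x_1,\dots)$ be a trajectory of the unstopped chain, and write $y_k=(x_k,x_{k+1})$. Fix a window size $m\in\{1,2,\dots\}\cup\{\infty\}$, and let

$$l_{k,t}=\min\{k+m-1,\,t\},\qquad 0\le k\le t.$$

Note that $k\le l_{k,t}\le t$. Starting from any $r_0$, and using a constant stepsize $\gamma$, the algorithms of [YB07] compute

$$\hat r_{t+1}=\arg\min_{r\in\Re^s}\sum_{k=0}^t\Big(\phi(x_k)'r-g(x_k,x_{k+1})-\alpha\min\big\{c(x_{k+1}),\phi(x_{k+1})'r_{l_{k,t}}\big\}\Big)^2, \tag{2}$$

$$r_{t+1}=(1-\gamma)r_t+\gamma\hat r_{t+1}. \tag{3}$$

The basic algorithm has $m=\infty$, so that $l_{k,t}=t$. The window variant, called the second variant in [YB07], has $m<\infty$ and $\gamma=1$. The normal equations of problem (2) are

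$$A_t\hat r_{t+1}=b_t,\qquad\text{where}\quad A_t=\sum_{k=0}^t\phi(x_k)\phi(x_k)',\quad b_t=\sum_{k=0}^tf(y_k,r_{l_{k,t}}). \tag{4}$$

We use the ergodic theorem in the following form [Nor97, Theorem 1.10.2]. In a finite irreducible Markov chain, periodic or not, and for any initial distribution, the fraction of time spent in each state converges to its invariant probability with probability 1 (w.p.1). The sequence $\{y_k\}$ is such a chain on the pairs with $p_{ij}>0$, and its invariant distribution is $\mu$. Thus, with $\delta(\cdot)$ denoting the indicator function, we have w.p.1

$$S_t(y):=\sum_{k=0}^t\big(\delta(y_k=y)-\mu(y)\big)=o(t)\qquad\text{for every } y. \tag{5}$$

Condition (5) implies that $A_t/(t+1)\to\Phi'D\Phi=I$, so $A_t$ is invertible for all large $t$. The finitely many earlier iterates may be defined in any way, for instance by regularizing $A_t$.

### 3.2 Convergence Proof

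**Proposition 1.** *Suppose that either*

*(a) $m=\infty$ and $\gamma\in\big(0,\frac{2}{1+\alpha}\big)$, or*

*(b) $1\le m<\infty$ and $\gamma=1$.*

*Then $r_t\to r^*$ on every trajectory that satisfies Eq. (5), and hence w.p.1.*

*Proof.* Fix such a trajectory, and define

$$e_t=\|r_t-r^*\|,\qquad M_t=\max\{1,e_0,\dots,e_t\}.$$

Constants below, including those implicit in $O(\cdot)$, may depend on the trajectory, on $m$, and on the initial iterates, but not on $k$ or $t$. For $k\le t$ we have $r_k=O(M_t)$, and so $f(y,r_k)=O(M_t)$ by Lipschitz continuity.

*(i) Consecutive samples use nearby iterates.* We claim that for some constant $C$,

$$\|r_{l_{k+1,t}}-r_{l_{k,t}}\|\le\frac{CM_t}{k+1},\qquad 0\le k<t. \tag{6}$$

In case (a) the left-hand side is zero. In case (b), subtracting consecutive normal equations gives, for large $t$,

$$A_t(r_{t+1}-r_t)=b_t-b_{t-1}-\phi(x_t)\phi(x_t)'r_t.$$

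The terms with $k\le t-m$ cancel in $b_t-b_{t-1}$. This leaves at most $2m$ terms on the right, each $O(M_t)$. Since $A_t^{-1}=O(1/t)$, we obtain $\|r_{t+1}-r_t\|\le CM_t/(t+1)$ for large $t$, and then for all $t$ by enlarging $C$. Eq. (6) follows, because $l_{k+1,t}-l_{k,t}\in\{0,1\}$ and $k\le l_{k,t}\le t$.

*(ii) Summation by parts.* Fix $y$ and $t$, and let $v_k=f(y,r_{l_{k,t}})$. Then

$$\sum_{k=0}^t\big(\delta(y_k=y)-\mu(y)\big)v_k=S_t(y)v_t-\sum_{k=0}^{t-1}S_k(y)(v_{k+1}-v_k).$$

By Eq. (6) and Lipschitz continuity, the norm of the right-hand side is at most a constant times

$$M_t\left(|S_t(y)|+\sum_{k=0}^{t-1}\frac{|S_k(y)|}{k+1}\right),$$

which is $o(tM_t)$ by Eq. (5). Summing over $y$ gives $b_t=\sum_{k=0}^tT(r_{l_{k,t}})+o(tM_t)$. Since $(t+1)A_t^{-1}\to I$ and $b_t=O(tM_t)$, it follows that

$$\hat r_{t+1}=\frac1{t+1}\sum_{k=0}^tT(r_{l_{k,t}})+o(M_t). \tag{7}$$

*(iii) Boundedness and convergence.* Eqs. (3) and (7), together with Lemma 1, yield

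$$e_{t+1}\le|1-\gamma|\,e_t+\frac{\gamma\alpha}{t+1}\sum_{k=0}^te_{l_{k,t}}+o(M_t). \tag{8}$$

In both cases, $\beta:=|1-\gamma|+\gamma\alpha<1$. Hence $e_{t+1}\le(\beta+o(1))M_t\le M_t$ for large $t$, so $M_t$ is eventually constant.

The numbers $E_k=\sup_{j\ge k}e_j$ are therefore finite, and they decrease to $L=\limsup_te_t$. Their averages also tend to $L$. Since $e_{l_{k,t}}\le E_k$, taking the upper limit in Eq. (8) gives $L\le\beta L$. Thus $L=0$. $\square$

**Remark 1.** In case (a), step (i) is trivial and Eq. (7) reads $\hat r_{t+1}=T(r_t)+o(M_t)$. The proof then reduces essentially to the perturbation argument outlined in [YB07, Remark 2]. Our contribution is that steps (i) and (ii) make an equally elementary argument work for every finite window.

### 3.3 Comparison to the Empirical Fixed Point

Let $m=\infty$ and define $T_t(r)=A_t^{-1}\sum_{k=0}^tf(y_k,r)$, so that $\hat r_{t+1}=T_t(r_t)$. In [YB07] the iterates are compared with the solutions of

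$$\tilde r_{t+1}=T_t(\tilde r_{t+1}),$$

which are analogues of the least squares temporal differences (LSTD) estimates. This comparison is not needed for Prop. 1. For completeness we prove it by the recursion argument of [YB07], applied to the increments of $r_t$. This avoids a separate study of the sequence $\{\tilde r_t\}$.

**Proposition 2.** *In case (a), on every trajectory that satisfies Eq. (5), $\tilde r_t$ exists and is unique for all large $t$, and $\|r_t-\tilde r_t\|=O(1/t)$.*

*Proof.* Let $N_t(y)=\sum_{k=0}^t\delta(y_k=y)$. Then

$$T_t(r)-T(r)=\sum_y\big(N_t(y)A_t^{-1}-\mu(y)I\big)f(y,r).$$

The matrix coefficients tend to 0, and so does the Lipschitz constant of $T_t-T$. Fix $\bar\beta\in(\beta,1)$. For large $t$, the mapping $G_t(r)=(1-\gamma)r+\gamma T_t(r)$ is therefore a contraction with modulus $\bar\beta$. It has the same fixed points as $T_t$, which proves existence and uniqueness.

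Next, we have

$$T_t(r)-T_{t-1}(r)=A_t^{-1}\big(f(y_t,r)-\phi(x_t)\phi(x_t)'T_{t-1}(r)\big),$$

which is $O(1/t)$ uniformly on bounded sets. The iterates are bounded by Prop. 1, and $r_{t+1}=G_t(r_t)$. Hence $d_t=\|r_{t+1}-r_t\|$ satisfies $d_t\le\bar\beta d_{t-1}+C/t$ for some $C$ and all large $t$. Multiplying by $t$ and using $\bar\beta t/(t-1)\to\bar\beta<1$, we see that $td_t$ is bounded. Finally,

$$\|r_{t+1}-\tilde r_{t+1}\|\le\bar\beta\|r_t-\tilde r_{t+1}\|\le\bar\beta d_t+\bar\beta\|r_{t+1}-\tilde r_{t+1}\|,$$

so $\|r_{t+1}-\tilde r_{t+1}\|\le\bar\beta d_t/(1-\bar\beta)=O(1/t)$. $\square$

## 4 Comparison with Other Proofs

### 4.1 The Proofs of Yu and Bertsekas

The closest earlier argument is the direct proof in [YB07, Section 5.2]. From it we take the idea that the iterates move slowly enough for the transitions to average out. The identity in our step (i) is a compact form of Eq. (20) of that paper. The simplification occurs in three places.

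- **Increments.** Both finite window proofs in [YB07] bound an increment in terms of the current iterate. The window couples each increment to the preceding one, so this takes an induction with specially chosen constants (Lemma 4 there). A bound in terms of $M_t$ is sufficient, and it follows by counting terms.

- **Averaging.** The first proof in [YB07] relies on the Markov noise analysis of [Bor06]. The second freezes the iterate on intervals $[t,(1+\delta)t]$. It uses a Borel-Cantelli argument, a discrete Gronwall inequality, and a decomposition with three error terms (Lemmas 5-7 there). Step (ii) replaces these by one identity on $[0,t]$, with no auxiliary parameter.

- **Boundedness and the limit.** The first proof rescales the iterates and adapts the stability proof of [BM00]. The second treats a geometric subsequence, fills in the gaps, and lets $\delta\to0$. Here both conclusions are read from Eq. (8), which holds at every large $t$.

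### 4.2 Related Work in Stochastic Approximation

Several later results treat one-step stochastic approximation recursions. Liu, Chen, and Zhang [LCZ25] obtain stability under a law of large numbers, using rescaled iterates, the Arzelà-Ascoli theorem, and a limiting o.d.e. Liu, Xie, and Zhang [LXZ26] treat contractions with Markov noise through the Poisson equation, a corrected Lyapunov function, and almost-supermartingale convergence. Chandak [Cha26] gives an elementary analysis of contractions by noise averaging and induction, for martingale difference noise.

These works cover other stepsizes or give rates, which we do not attempt for the finite window. To use their methods in case (b), one would still have to account for the random matrix gain and the window terms. Our proof includes both, and needs no differential equation, compactness argument, Poisson equation, or martingale.

The individual devices we use are not new. Deducing the convergence of a linear recursion from that of the averages of its coefficients goes back at least to Györfi [Gyö80] and Walk and Zsidó [WZ89]; see also Kouritzin and Sadeghi [KS15]. Summation by parts is standard in this line of work. Laruelle and Pagès [LP12] use it for nonlinear recursions, under a pathwise Lyapunov condition and a rate of averaging. Kulkarni and Horn [KH96] give an elementary deterministic convergence proof under a Kushner-Clark type condition on the noise. Scaling the noise by the largest past iterate is the idea behind the boundedness proof of Tsitsiklis [Tsi94] for Q-learning. Finally, Eq. (7) with $m=1$ is a perturbed mean value iteration of the kind introduced by Mann [Man53].

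## 5 Conclusions

We have given a common elementary proof that least squares Q-learning converges with an infinite or a finite window. Up to an error that is small relative to the running maximum $M_t$, each least squares solution is an average of values of a contraction at earlier iterates. This one fact gives both boundedness and convergence.

The stopping problem enters only through Lemma 1 and the Lipschitz continuity of $f$, so the argument applies to any iteration of the form (3)-(4) with these two properties. We have not addressed the first variant of [YB07, Section 4.1], which freezes stopping decisions instead of targets, and whose convergence was left open there.
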